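\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\wt}{\widetilde}
\newcommand{\as}{\alpha_{\mathrm{s}}}
\newcommand{\ap}{\alpha_{\mathrm{p}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Private Stochastic Convex Optimization with Heavy Tails:\\ A Short Proof of the Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lowy and Razaviyayn bounded the excess risk of private stochastic convex optimization for non-smooth losses whose Lipschitz parameters have only bounded moments. Their proof, like the sharper one of Asi, Liu and Tian, solves regularized empirical risk minimization problems, shows that the solutions generalize, and treats unlucky samples separately. We give a proof that needs none of these steps. The algorithm is noisy clipped gradient descent with a decaying step size. One recursion shows that it stays near gradient descent on the population loss, and a telescoping sum finishes the argument. This gives the optimal expected excess risk for convex and strongly convex losses, with no logarithmic factors and at most $n^2$ subgradient evaluations. We also give short proofs of matching lower bounds, and of linear-time optimality for sufficiently smooth or well-conditioned losses.
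\end{abstract}

\section{Introduction}
A model trained on personal data can reveal that data, and differential privacy (DP) is the standard safeguard. A basic task in this area is DP \emph{stochastic convex optimization} (SCO). An algorithm $\Al$ receives $X=(x_1,\dots,x_n)\sim\DD^n$ and must privately approximate
\[
F^*:=\min_{w\in\WW}F(w),\qquad F(w):=\E_{x\sim\DD}f(w,x).
\]
Its \emph{excess risk} is $\E F(\Al(X))-F^*$.

The classical bounds~\cite{bftt,fkt} scale with the largest Lipschitz parameter of $f(\cdot,x)$ over all $x$, which may be infinite for heavy-tailed data. Following work on smooth losses~\cite{wxdx,klz}, Lowy and Razaviyayn~\cite{lr} replaced this parameter by a moment, even for non-smooth losses. The known proofs of their result go through regularized empirical risk minimization (ERM) and have several layers. This paper answers the following question affirmatively.
\begin{itemize}
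\item Question: Can the optimal rates be proved directly from the gradient descent recursion?
\end{itemize}

\subsection{Preliminaries}
The set $\WW\subset\mathbb{R}^d$ is compact and convex, with Euclidean diameter $D>0$. We write $\Pi_\WW$ for projection onto $\WW$, and $\Pi_C$ for projection onto the centered ball of radius $C$. We put $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. The symbol $\lesssim$ hides only absolute constants.

Except in Section~\ref{sec:smooth}, each $f(\cdot,x)$ is convex and $\nabla f(w,x)$ is a fixed choice of subgradient. Then $\nabla F(w):=\E\nabla f(w,x)$ is a subgradient of $F$. As usual, the functions and suprema below are taken to be measurable.

\begin{assumption}\label{ass}
There are known $k\ge2$ and $0<G_2\le G_k$ such that
\[
\E\Big[\sup_{w\in\WW}\frac1n\sum_{i=1}^n\|\nabla f(w,x_i)\|^p\Big]\le G_p^p\qquad\text{for }p\in\{2,k\}.
\]
\end{assumption}
The hypothesis of~\cite{lr} is a bound on $\wt r_k$, where $\wt r_p:=(\E\sup_w\|\nabla f(w,x)\|^p)^{1/p}$. It implies Assumption~\ref{ass} with $G_p=\wt r_p$.

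Assumption~\ref{ass} gives $\E\|\nabla f(w,x)\|^p\le G_p^p$ for each fixed $w$. So $\|\nabla F\|\le G_2$, and $F$ is $G_2$-Lipschitz and has a minimizer $w^*$. If $F$ is $\mu$-strongly convex, then $\frac\mu2\|w-w^*\|^2\le F(w)-F^*\le G_2\|w-w^*\|$, and hence
\begin{equation}\label{eq:growth}
\tfrac\mu2\|w-w^*\|^2\le F(w)-F^*\le 2G_2^2/\mu\qquad(w\in\WW).
\end{equation}
The target rate is the sum of a statistical term and a privacy term:
\[
\alpha:=\as+\ap,\qquad \as:=\frac{G_2}{\sqrt n},\qquad \ap:=G_k\Big(\frac{\sqrt d}{\varepsilon n}\Big)^{1-1/k}.
\]

\noindent\textbf{Differential Privacy:} An algorithm is \emph{$\rho$-zCDP} if $D_\nu(\Al(X)\|\Al(X'))\le\rho\nu$ for all $\nu>1$ and all $X,X'$ that differ in one entry. Here $D_\nu$ is the R\'enyi divergence. We use three standard facts from~\cite{bs}.
\begin{enumerate}
\item[(P1)] Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $s$ is $\frac{s^2}{2\sigma^2}$-zCDP.
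\item[(P2)] The parameter $\rho$ adds under adaptive composition and is preserved by post-processing.
\item[(P3)] If $\Al$ is $\rho$-zCDP and $X,X'$ differ in at most $N$ entries, then $\KL(\Al(X)\|\Al(X'))\le\rho N^2$.
\end{enumerate}
A sequence of $\rho$-zCDP stages that read disjoint, predetermined batches is itself $\rho$-zCDP. Indeed, a changed sample enters only one stage, and the later stages are post-processing.

\subsection{Contributions and Related Work}
\noindent\textbf{\underline{Non-Smooth (Strongly) Convex Losses} (Sections~\ref{sec:clip} and~\ref{sec:main}):} Our main contribution is a short proof of the following theorem.

\begin{theorem}[See Theorems~\ref{thm:convex} and~\ref{thm:strong}]\label{thm:main}
Let each $f(\cdot,x)$ be convex, let $\varepsilon>0$, and suppose that Assumption~\ref{ass} holds. There is an $\frac{\varepsilon^2}{2}$-zCDP algorithm with excess risk at most $82D\alpha$. If $F$ is $\mu$-strongly convex, there is one with excess risk $\lesssim\alpha^2/\mu$. Each uses at most $n^2$ subgradient evaluations and at most $n^2$ projections onto $\WW$.
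\end{theorem}

This contains the main non-smooth theorem of~\cite{lr} (Theorem~5 there, stated formally as Theorems~12 and~18). That theorem has $\wt r_{2k}$ in place of both $G_2$ and $G_k$, and $d\ln n$ in place of $d$. It assumes $\varepsilon\le\sqrt d$ and uses $\wt{\mathcal O}(n^{2+1/k})$ evaluations. Its strongly convex case requires every $f(\cdot,x)$ to be strongly convex. Remark~\ref{rem:sharp} shows that the sharper forms in the appendix of~\cite{lr} also follow.

The closest earlier proof is that of Asi, Liu and Tian~\cite{alt}, who first replaced $\wt r_{2k}$ by $\wt r_k$. They identified the second moment of the empirical clipping bias as the obstacle. To avoid it, they solve each regularized ERM problem with constant success probability, repeat on independent batches, and aggregate the answers. This also gives a high-probability bound, which we do not pursue. Their framework still underlies the recent work on pure and user-level privacy~\cite{lowya,lowyb}. They give a shorter reduction as well, but it needs a known Lipschitz bound for every sample and calls an optimal algorithm for Lipschitz losses. Table~\ref{tab} compares the general proofs.

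\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & \cite{lr} & \cite{alt} & This paper\\
\midrule
Private solver for regularized ERM & yes & yes & no\\
Generalization bound for ERM & yes & yes & no\\
Treatment of failure events & shrinking domains, union bound & repetition, aggregation & none\\
Geometric phases & yes & yes & yes\\
Moment needed for exponent $1-1/k$ & $2k$ & $k$ & $k$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs for non-smooth convex losses.}\label{tab}
\end{table}

Our proof borrows two ideas. The first is to compare gradient descent on a sample with gradient descent on $F$. This is due to Amir, Livni and Srebro~\cite{als}, building on~\cite{bfgt}. They treat non-private Lipschitz losses, and deduce risk bounds for generalized linear models by uniform convergence. Lemma~\ref{lem:track}(a) is their estimate with clipping and noise added. The second idea is the phase schedule and telescoping sum of Feldman, Koren and Talwar~\cite{fkt}, which~\cite{alt} applied to regularized population minimizers.

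We add two observations. First, the sum can be telescoped through the population \emph{trajectories}, which removes ERM and every generalization bound. Second, the variance of the clipping bias is at most the squared non-private error. So the second moment of the bias is harmless, and there are no failure events to handle.

\medskip
\noindent\textbf{\underline{Smooth Losses and Lower Bounds} (Sections~\ref{sec:smooth} and~\ref{sec:lower}):} The other headline result of~\cite{lr}, Theorem~4 there, states that the same rates are attained in linear time when $\beta\lesssim\alpha/D$ or $\beta/\mu=\mathcal O(1)$, and that they are minimax optimal. Here $\beta$ is the smoothness parameter of $F$. We derive both upper bounds from a single gradient step, without acceleration or weighted averaging. We derive the lower bounds from a single change of measure, without packings or Fano's inequality. We do not revisit the results of~\cite{lr} on linear time outside these regimes, on non-convex losses, or on shuffle privacy.

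\section{Building Block: The Bias of Clipping}\label{sec:clip}
All our algorithms use the clip threshold $C:=G_k(\varepsilon n/\sqrt d)^{1/k}$, which satisfies
\begin{equation}\label{eq:C}
\frac{G_k^k}{C^{k-1}}=\frac{C\sqrt d}{\varepsilon n}=\ap.
\end{equation}
As in~\cite{bd}, we use the pointwise inequality
\begin{equation}\label{eq:clip}
\|v-\Pi_Cv\|=(\|v\|-C)_+\le\min\big\{\|v\|,\ \|v\|^k/C^{k-1}\big\}.
\end{equation}

\begin{lemma}\label{lem:bias}
Let $h_i(w)=(\|\nabla f(w,x_i)\|-C)_+$ and $B=\sup_{w\in\WW}\frac1n\sum_{i=1}^nh_i(w)$. Then $\|B\|_{L^2}\le\alpha$.
\end{lemma}
\begin{proof}
By \eqref{eq:C}, \eqref{eq:clip} and Assumption~\ref{ass}, $B$ is square integrable and $\E B\le\ap$. It remains to show $\operatorname{Var}B\le\as^2$.

The Efron--Stein inequality~\cite[Theorem~3.1]{blm} states that $\operatorname{Var}B\le\sum_i\E(B-B_i)^2$ whenever each $B_i$ is a square-integrable function of the samples other than $x_i$. Let $B_i$ be the supremum defining $B$ with the $i$-th term deleted. If $w$ attains $B$ to within $\gamma$, then $0\le B-B_i\le h_i(w)/n+\gamma$ for all $i$. Squaring, summing and letting $\gamma\to0$ gives
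\[
\sum_i(B-B_i)^2\le\frac1{n^2}\sup_w\sum_ih_i(w)^2.
\]
By \eqref{eq:clip}, the right side has expectation at most $G_2^2/n=\as^2$.
\end{proof}
When $G_p=\wt r_p$, even Efron--Stein is unnecessary. In that case $B\le\frac1n\sum_i\sup_wh_i(w)$, an i.i.d.\ average with mean at most $\ap$ and variance at most $\as^2$.

\section{Algorithm for Non-Smooth (Strongly) Convex Losses}\label{sec:main}
\subsection{Phased Noisy Clipped Gradient Descent for Convex Losses}
From one phase of Algorithm~\ref{alg} to the next, the batch size is halved and the step size is divided by four. Gradient sums are divided by $n$, not by the batch size. This lets every phase use the same threshold, noise level and number of steps.

\begin{algorithm}[ht]
\caption{Phased Noisy Clipped Gradient Descent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $X$, initial point $z_0\in\WW$, distance bound $R>0$.
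\STATE Set $l=\lfloor\log_2n\rfloor$ and $\sigma^2=4C^2/(\varepsilon^2n)$.
\FOR{$j=1,\dots,l$}
\STATE Let $S_j$ index the next $m_j=2^{l-j}$ unused samples. Set $\eta_j=4^{-j}R/(5n\alpha)$ and $w_0=z_{j-1}$.
\FOR{$t=0,\dots,n-1$}
\STATE $w_{t+1}=\Pi_\WW\big[w_t-\eta_j\big(\frac1n\sum_{i\in S_j}\Pi_C\nabla f(w_t,x_i)+\xi_t\big)\big]$, with fresh $\xi_t\sim\mathcal N(0,\sigma^2I_d)$.
\ENDFOR
\STATE $z_j=\frac1n\sum_{t=0}^{n-1}w_t$.
\ENDFOR
\STATE \textbf{Output:} $z_l$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
Algorithm~\ref{alg} is $\frac{\varepsilon^2}2$-zCDP and uses at most $n^2$ subgradient evaluations and at most $n^2$ projections onto $\WW$. Suppose that Assumption~\ref{ass} holds, that $z_0$ is independent of $X$, and that $\|z_0-w^*\|_{L^2}\le R$. Then
\[
\E F(z_l)-F^*\le82R\alpha.
\]
In particular, one may take any fixed $z_0$ and $R=D$.
\end{theorem}

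\begin{proof}[Proof of Theorem~\ref{thm:convex}: Privacy and complexity]
The clipped sum in line~6 has sensitivity $2C/n$, so each step is $\frac{\varepsilon^2}{2n}$-zCDP by (P1). Each phase is then $\frac{\varepsilon^2}2$-zCDP by (P2), and the phases read disjoint batches. Since $\sum_jm_j<n$, there are enough samples, and there are fewer than $n^2$ evaluations and steps.
\end{proof}

The excess risk bound rests on one lemma. It says that each phase ends \emph{near} a point of small \emph{population} loss.

\begin{lemma}\label{lem:track}
Run one phase from a fixed $z\in\WW$, with step size $\eta>0$ and a batch $S$ of size $m\le n$. Let $\bar w$ be its output. Define the deterministic sequence
\[
u_0=z,\qquad u_{t+1}=\Pi_\WW\big[u_t-\eta\tfrac mn\nabla F(u_t)\big],\qquad \bar u=\frac1n\sum_{t=0}^{n-1}u_t.
\]
Then, under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] $\|\bar w-\bar u\|_{L^2}\le5\eta n\alpha$;
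\item[(b)] $\displaystyle F(\bar u)-F(y)\le\frac{\|z-y\|^2}{2\eta m}+\frac{\eta m\alpha^2}2$ for every $y\in\WW$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $g(w)=\frac1n\sum_{i\in S}\nabla f(w,x_i)$, and let $g_C(w)$ be the same sum with each term clipped. Put $a_t=\|w_t-u_t\|_{L^2}$. Apart from the noise, the two update directions differ by
\[
v_t:=g_C(w_t)-\tfrac mn\nabla F(u_t)
=\big[g_C(w_t)-g(w_t)\big]+\big[g(w_t)-g(u_t)\big]+\big[g(u_t)-\tfrac mn\nabla F(u_t)\big].
\]
\begin{itemize}
\item The first bracket has norm at most $B$, so its $L^2$ norm is at most $\alpha$ by Lemma~\ref{lem:bias}.
\item The second has nonnegative inner product with $w_t-u_t$, because subgradients of a convex function are monotone.
\item The third is a sum of $m$ independent centered vectors, because $u_t$ is deterministic. Its $L^2$ norm is at most $\sqrt m\,G_2/n\le\alpha$.
\end{itemize}
By Cauchy--Schwarz, $\E\langle v_t,w_t-u_t\rangle\ge-2\alpha a_t$.

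Next, $\|g_C(w_t)\|^2\le\sup_w\frac1n\sum_{i=1}^n\|\nabla f(w,x_i)\|^2$ and $\|\nabla F\|\le G_2$, so $\E\|v_t\|^2\le4G_2^2=4n\as^2$. The noise $\xi_t$ is centered and independent of $(w_t,v_t)$, and $\E\|\xi_t\|^2=d\sigma^2=4n\ap^2$ by \eqref{eq:C}. Since projection is non-expansive,
\[
a_{t+1}^2\le\E\|w_t-u_t-\eta(v_t+\xi_t)\|^2\le a_t^2+4\eta\alpha a_t+4\eta^2n\alpha^2.
\]
Let $a=\max_{t\le n}a_t$ and $\tau=\eta n\alpha$. Summing from $a_0=0$ gives $a^2\le4\tau a+4\tau^2$, so $a\le5\tau$. Averaging over $t$ proves (a).

(b) This is the textbook bound for the subgradient method. With $h=\eta m/n$,
\[
\|u_{t+1}-y\|^2\le\|u_t-y\|^2-2h\big(F(u_t)-F(y)\big)+h^2G_2^2.
\]
Sum over $t<n$ and divide by $2hn=2\eta m$. Then use convexity of $F$ and $G_2^2\le n\alpha^2$.
\end{proof}

In the first phase, the distance in (a) is of order $R$, which is too large for the Lipschitz bound on $F$ to help. Instead, we use each $\bar u$ as the comparison point $y$ of the next phase.

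\begin{proof}[Proof of Theorem~\ref{thm:convex}: Excess risk]
Let $y_0=w^*$, and let $y_j$ be the point $\bar u$ of phase $j$. The batch and noise of phase $j$ are independent of $z_{j-1}$, so Lemma~\ref{lem:track}(a) applies conditionally on $z_{j-1}$. Together with the hypothesis on $z_0$, it gives
\[
\|z_j-y_j\|_{L^2}\le4^{-j}R\qquad(0\le j\le l).
\]
Since $n/2<2^l\le n$, we have $8^{-j}\frac R{10\alpha}\le\eta_jm_j\le8^{-j}\frac R{5\alpha}$. Lemma~\ref{lem:track}(b) holds for every $z$ and $y$, so we may take $z=z_{j-1}$ and $y=y_{j-1}$:
\[
\E[F(y_j)-F(y_{j-1})]\le\frac{16^{1-j}R^2}{2\eta_jm_j}+\frac{\eta_jm_j\alpha^2}2\le81\cdot2^{-j}R\alpha.
\]
Finally, $\E[F(z_l)-F(y_l)]\le G_24^{-l}R\le R\alpha$, because $4^l\ge2^{l+1}-1\ge n$. Adding these inequalities gives $\E F(z_l)-F^*\le82R\alpha$.
\end{proof}

\subsection{The Strongly Convex Case}
We use the standard device of restarting on batches of doubling size~\cite{hk,fkt}.

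\begin{theorem}\label{thm:strong}
Suppose that Assumption~\ref{ass} holds and $F$ is $\mu$-strongly convex. There is an $\frac{\varepsilon^2}2$-zCDP algorithm with excess risk $\lesssim\alpha^2/\mu$ that uses at most $n^2$ subgradient evaluations and at most $n^2$ projections onto $\WW$.
\end{theorem}
\begin{proof}
The terms in Assumption~\ref{ass} are nonnegative. So the assumption holds for sample size $m\le n$ with constants $(n/m)^{1/p}G_p$, and the corresponding rate is exactly $(n/m)\alpha$. Put $\alpha_i=2^{-i}n\alpha$ and $R_i=656\alpha_i/\mu$.

Fix $\hat w_0\in\WW$. For $i=0,\dots,l-1$, obtain $\hat w_{i+1}$ by running Algorithm~\ref{alg} on $2^i$ fresh samples, with these constants, initial point $\hat w_i$ and $R=R_i$. The batches are disjoint, so privacy is preserved. The total cost is at most $\sum_{i<l}4^i\le n^2$.

We claim that $\E F(\hat w_i)-F^*\le\frac\mu2R_i^2$. For $i=0$ this follows from \eqref{eq:growth}, since $\alpha_0\ge G_2$. If it holds for $i$, then $\|\hat w_i-w^*\|_{L^2}\le R_i$ by \eqref{eq:growth}, and Theorem~\ref{thm:convex} gives
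\[
\E F(\hat w_{i+1})-F^*\le82R_i\alpha_i=\tfrac\mu8R_i^2=\tfrac\mu2R_{i+1}^2.
\]
Output $\hat w_l$ and note that $\alpha_l\le2\alpha$.
\end{proof}
This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[The sharper forms]\label{rem:sharp}
Let $\wt r_{p,m}=(\E\sup_w\frac1m\sum_{i\le m}\|\nabla f(w,x_i)\|^p)^{1/p}$, and let $n$ be a power of two. The appendix of~\cite{lr} replaces $\wt r_{2k}$ by a weighted average $\wt R_{2k,N}$, with $N=n$ or $N=n/4$. By its definition, $\wt R_{2k,N}^2\ge\frac12\wt r_{2k,N/2}^2$. Jensen's inequality gives $\wt r_{2,n}\le\wt r_{k,n}\le\wt r_{2k,n}$, and splitting the sum into blocks gives $\wt r_{2k,n}\le\wt r_{2k,N/2}$. So Assumption~\ref{ass} holds with $G_2=G_k=\sqrt2\,\wt R_{2k,N}$, and Theorem~\ref{thm:main} contains those forms too.
\end{remark}

\section{Linear-Time Algorithms for Smooth Losses}\label{sec:smooth}
In this section $F$ is convex and $\beta$-smooth, with gradient $\nabla F(w)=\E\nabla f(w,x)$. The individual losses need not be convex. A \emph{step} from $z$ with a fresh batch $S$ of size $m$ is
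\[
z^+=\Pi_\WW[z-\tilde g/\lambda],\qquad
\tilde g=\frac1m\sum_{i\in S}\Pi_C\nabla f(z,x_i)+\mathcal N\Big(0,\frac{4C^2}{\varepsilon^2m^2}I_d\Big).
\]
By (P1), any sequence of steps on disjoint batches is $\frac{\varepsilon^2}2$-zCDP. It uses at most $n$ gradients.

\begin{theorem}\label{thm:smooth}
Under Assumption~\ref{ass}, a single step attains excess risk at most $\frac12\beta D^2+3D\alpha$. If $F$ is $\mu$-strongly convex and $\kappa=\beta/\mu$, a sequence of steps attains excess risk $\lesssim\kappa^2\alpha^2/\mu$.
\end{theorem}
These bounds are $\mathcal O(D\alpha)$ and $\mathcal O(\alpha^2/\mu)$ in the two regimes of~\cite[Theorem~4]{lr}.
\begin{proof}
Fix $z,y\in\WW$ and a positive $\lambda\ge\beta$, and allow $\mu=0$. Let $e=\tilde g-\nabla F(z)$. Adding its squared bias, sampling variance and noise variance, we get from \eqref{eq:C} and \eqref{eq:clip} that
\[
\E\|e\|^2\le\ap^2+G_2^2/m+4(n\ap/m)^2\le5(n\alpha/m)^2.
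\]
Smoothness and strong convexity give the first inequality below, and optimality of the projection gives the second:
\begin{align*}
F(z^+)-F(y)&\le\langle\tilde g-e,z^+-y\rangle+\tfrac\lambda2\|z^+-z\|^2-\tfrac\mu2\|z-y\|^2,\\
\langle\tilde g,z^+-y\rangle&\le\tfrac\lambda2\big(\|z-y\|^2-\|z^+-y\|^2-\|z^+-z\|^2\big).
\end{align*}
Since $-\langle e,z^+-y\rangle\le\frac\lambda2\|z^+-y\|^2+\frac1{2\lambda}\|e\|^2$, it follows that
\begin{equation}\label{eq:step}
\E F(z^+)\le F(y)+\frac{\lambda-\mu}2\|z-y\|^2+\frac5{2\lambda}\Big(\frac{n\alpha}m\Big)^2.
\end{equation}
For the first claim, take $m=n$, $y=w^*$ and $\lambda=\beta+\alpha/D$.

For the second, take $\lambda=\beta$ and $y=z+(w^*-z)/\kappa$. By strong convexity, the first two terms on the right of \eqref{eq:step} sum to at most $F^*+(1-1/\kappa)(F(z)-F^*)$. Let $K=\lceil3\kappa\rceil$, and let $L\ge0$ be the largest integer with $K(2^L-1)\le n$. In round $i=0,\dots,L-1$, take $K$ steps with $m=2^i$. With $\alpha_i=2^{-i}n\alpha$, the excess risk $\Delta_i$ after $i$ rounds satisfies
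\[
\Delta_{i+1}\le\frac{\Delta_i}8+\frac{5\alpha_i^2}{2\mu}.
\]
Starting from \eqref{eq:growth}, induction gives $\Delta_i\le20\alpha_i^2/\mu$. Finally, $2^{L+1}>n/K$, so $\alpha_L\le2K\alpha\le8\kappa\alpha$.
\end{proof}

\section{Excess Risk Lower Bounds}\label{sec:lower}
Put $q=\min\{1,\sqrt d/(\varepsilon n)\}$ and
\[
\alpha_*=\frac{G_2}{\sqrt n}+\min_{p\in\{2,k\}}G_p\,q^{1-1/p}.
\]
\begin{theorem}\label{thm:lower}
Let $\varepsilon^2/2\le d$, $0<G_2\le G_k$ and $D,\mu>0$. Consider $\frac{\varepsilon^2}2$-zCDP algorithms and instances with $\wt r_2\le G_2$ and $\wt r_k\le G_k$. The minimax excess risk is $\gtrsim D\alpha_*$ for linear losses on a ball of diameter $D$. It is $\gtrsim\alpha_*^2/\mu$ for $\mu$-smooth, $\mu$-strongly convex losses on a suitable ball.
\end{theorem}
When only the $k$-th moment is prescribed, we have $G_2=G_k$ and recover the lower bounds in~\cite[Theorem~4]{lr}. When both moments are prescribed, the minimum over $p$ is necessary, as in~\cite{lowyb}. Theorem~\ref{thm:main} matches Theorem~\ref{thm:lower} up to constants. If $q<1$, apply it with the better of the exponents $2$ and $k$. If $q=1$, any fixed output suffices.

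The proof uses the rare-outlier distributions of~\cite{bd,klz}. It bounds information by group privacy, as in~\cite{bs}, and converts information to correlation, as in~\cite{xr}.

\begin{proof}
For $b\in\{1,d\}$, let $\theta$ be uniform on $\{\pm b^{-1/2}\}^b\times\{0\}^{d-b}$. Given $\theta$, draw $X\sim\DD_\theta^n$, where $\DD_\theta$ is specified below. Let $V$ be the output of an $\frac{\varepsilon^2}2$-zCDP algorithm with values in the unit ball, and let $Q_\theta$ be its law given $\theta$.

Suppose that some law $Q$ on the ball satisfies $\KL(Q_\theta\|Q)\le b/8$ for all $\theta$. The Donsker--Varadhan inequality states that $\E_P\phi\le\KL(P\|P')+\ln\E_{P'}e^\phi$ for bounded $\phi$. Apply it to $\phi=\frac b2\langle V,\theta\rangle$, where $P$ is the joint law of $(\theta,V)$, and $P'$ draws $V\sim Q$ independently of $\theta$. Since $\cosh t\le e^{t^2/2}$, we have $\E_{P'}e^\phi\le e^{b/8}$. Therefore
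\begin{equation}\label{eq:corr}
\E\langle V,\theta\rangle\le\tfrac12.
\end{equation}
We give two families that admit such a $Q$. In each, $\E x=s\theta$ for some $s>0$, and $\E\|x\|^p\le(G_p/2)^p$ for $p\in\{2,k\}$.

\emph{Statistical term ($b=1$).} Let $x=\pm\frac{G_2}2\theta$ with probabilities $\frac{1\pm\gamma}2$, where $\gamma=(8n)^{-1/2}$. Let $Q$ be the output law when $\gamma=0$. Data processing and $\KL\le\chi^2$ give $\KL(Q_\theta\|Q)\le n\gamma^2=1/8$. Here $s=\gamma G_2/2\gtrsim G_2/\sqrt n$.

\emph{Privacy term ($b=d$).} Let $x=M\theta$ with probability $\pi=q/8$, and $x=0$ otherwise, where $M=\frac12\min_pG_p\pi^{-1/p}$. Let $Q$ be the output law on the all-zero data set. The number $N$ of nonzero samples is binomial. Convexity of $\KL$ and (P3) give
\[
\KL(Q_\theta\|Q)\le\frac{\varepsilon^2}2\E N^2\le\frac{\varepsilon^2}2(n\pi+n^2\pi^2)\le\frac{\varepsilon\sqrt d}{16}+\frac d{128}\le\frac d8.
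\]
Here $s=\pi M\gtrsim\min_pG_pq^{1-1/p}$.

Take the family with the larger $s$, so that $s\gtrsim\alpha_*$. For the loss $-\langle w,x\rangle$ on the centered ball of radius $D/2$, write the output as $\frac D2V$. By \eqref{eq:corr}, its excess risk averaged over $\theta$ is $\frac{sD}2(1-\E\langle V,\theta\rangle)\ge sD/4$.

For the loss $\frac\mu2\|w\|^2-\langle w,x\rangle$ on the centered ball of radius $s/\mu$, write the output as $\frac s\mu V$. Its average excess risk is
\[
\frac{s^2}{2\mu}\E\|V-\theta\|^2\ge\frac{s^2}{2\mu}\big(1-\E\langle V,\theta\rangle\big)^2\ge\frac{s^2}{8\mu}.
\]
In both cases $\|\nabla f(w,x)\|\le s+\|x\|$ and $s\le G_2/2$, so the moment bounds hold.
\end{proof}

\section{Concluding Remarks and Open Questions}
The optimal rates for non-smooth heavy-tailed DP SCO follow from comparing noisy clipped gradient descent with its population counterpart. The comparison needs the sample gradients to concentrate only at deterministic points, and monotonicity does the rest.

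The supremum over $w$ in Assumption~\ref{ass} is used only to bound $B$ and $\E\|v_t\|^2$. We do not know whether Algorithm~\ref{alg} keeps its guarantee when that supremum is moved outside the expectation. It would also be interesting to find an equally short proof that needs $o(n^2)$ subgradient evaluations under zCDP.

\end{document}
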